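# Error Reset as Temperature: Sharp Sparse and Low-rank Recovery Thresholds for Training with Randomly Projected Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient compression is usually judged by how little it slows convergence. An over-parameterized model has many minimizers, however, and compression can also change which one is found. We study this effect for one component of SEPARATE [1]: the reset of its moving average error every $T$ steps. We prove that the reset sets a temperature. With averaging weight $\beta$, training with label noise samples the zero-loss manifold from an explicit Gibbs measure at temperature $\tau=(1-e^{-2\beta T})/(2\beta T)$. This yields an exact phase transition for diagonal linear networks and for matrix factorization. A ground truth with $D$ degrees of freedom, in a model with $M$ redundant parameters, is recovered from $n$ generic samples if and only if $n\ge D+M\tau/(1+\tau)$. A long reset period therefore needs only $D+1$ samples. For an $r$-sparse vector in $\mathbb R^p$ this is $r+1$, against $\mathcal O(r\log p)$ for uncompressed SGD with label noise. The results are asymptotic in the step size, the averaging weight and the training time.

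## 1 Introduction

Communication is a major cost of distributed training, and gradient compression with error feedback is a standard remedy [3, 4]. SEPARATE [1] combines three components. It projects the gradient onto $m$ common Gaussian directions, feeds back a moving average of the compression error, and discards the stored error every $T$ steps.

The reset is motivated in [1] as a way to remove stale information, and $T$ does not appear in its convergence theorems. Its ablation study nevertheless reports that $T$ changes downstream performance. A bound on the gradient norm cannot describe which minimizer is reached, since all minimizers have zero gradient. This leads us to ask:

**How does the error reset period determine which solution is learned, and how many samples are needed to learn the correct one?**

**Contribution.** We answer the question for SEPARATE-based SGD with small step size.

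- We derive its limiting diffusion on a manifold of minimizers, for arbitrary gradient noise covariance (Theorem 5.6).
- For label noise we identify the long-run distribution. It depends on $\beta$ and $T$ only through the temperature $\tau$ (Theorem 5.8).
- For sparse vectors and low-rank matrices we find the exact sample threshold for recovery, in finite dimension and including the critical case (Theorem 6.1).

Let us describe the mechanism. Gaussian projection injects noise in every direction. Noise in curved directions pushes the iterate toward minimizers with a small Hessian determinant, while noise in flat directions makes it wander. Error feedback cancels the wandering, except for the fraction $\tau$ of its variance that the reset leaves uncompensated. Generically the Hessian loses rank only at the ground truth. Below a critical temperature the Gibbs measure has infinite mass there, and the iterates concentrate on it.

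## 2 Related Work

**Random Projection and Error Feedback.** The common Gaussian compressor comes from CORE [2]. Error feedback was introduced in [3], and [4] showed that it keeps least-squares iterates near the minimum-norm solution. Moving averages and resets of the error are also used in LoCo [5]. We know of no earlier analysis of how a reset selects among minimizers.

**Dynamics near Minimizers.** Label noise regularizes the Hessian trace [8]. Li, Wang and Arora [7], following Katzenberger [6], obtained the limiting diffusion of SGD and found a log-determinant drift for isotropic noise. We use their gradient flow projection, and we compute moments period by period as Gu et al. [9] do for Local SGD. Other injected noises, including anticorrelated noise, are studied in [10, 11]. The idea that fast and slow variables can equilibrate at different temperatures comes from statistical physics [12].

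**Sparse and Low-rank Recovery.** Label noise gives diagonal networks a weighted $\ell_1$ bias [7, 13], with sample complexity $\mathcal O(r\log p)$ [7]. Added Gaussian noise can strengthen the bias toward sparsity [14]. For matrix sensing, trace-minimizing interpolators recover the truth from $\mathcal O(rp)$ Gaussian samples [15], and the label noise dynamics is studied in [16]. One sample more than the degrees of freedom is known to suffice for exhaustive decoders [17, 18]. Log-determinants are established explicit surrogates for sparsity and rank [19, 20], and volume exponents at singularities are central to singular learning theory [21]. Here the count $D+1$ is attained by the implicit bias of an existing training algorithm.

## 3 Low-rank Property of the Hessian at the Ground Truth

Consider a predictor $w(\theta)\in\mathbb R^{\bar p}$, a data matrix $X\in\mathbb R^{n\times\bar p}$, labels $y=Xw^*$, and the loss $\frac12\|Xw(\theta)-y\|^2$. At an interpolator, the Hessian has the same rank as $X\,\partial w(\theta)$.

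**Lemma 3.1.** *Let $z$ be a smooth map from a Euclidean space to $\mathbb R^{\bar p}$. For almost every $X$, the matrix $X\,\partial z(\theta)$ has rank $n$ whenever $z(\theta)\ne0$ and $Xz(\theta)=0$.*

*Proof.* Where $z(\theta)\neq0$, the map $(\theta,X)\mapsto Xz(\theta)$ is a submersion. By the parametric transversality theorem [22], $0$ is a regular value of its restriction to almost every fixed $X$. $\square$

Taking $z=w-w^*$ shows that every wrong interpolator has Hessian rank exactly $n$. In the models of Section 6, the ground truth has a representation with Hessian rank at most $D$. Thus the rank identifies the truth as soon as $n>D$. It remains to decide whether training finds this rank defect.

## 4 SEPARATE with Error Reset

We study Algorithm 1 of [1] with SGD updates. Its compressor is linear, so the averages over the nodes satisfy

$$
h^k=g^k+e^k,\qquad \tilde h^k=\frac1m\sum_{i=1}^m\langle h^k,\xi_i^k\rangle\xi_i^k,\qquad \theta^{k+1}=\theta^k-\eta\tilde h^k, \tag{1}
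$$

$$
e^{k+1}=(1-\beta)e^k+\beta(h^k-\tilde h^k),\qquad\text{except that } e^k=0\text{ whenever }T\mid k. \tag{2}
$$

Here $g^k$ is the stochastic gradient and the $\xi_i^k\sim N(0,I_d)$ are fresh. Write $\omega^k=\tilde h^k-h^k$. The two lemmas below are proved in Appendix B.

### 4.1 Noise of the Common Random Projection

**Lemma 4.1.** *Given $h^k=h$, the vector $\omega^k$ has mean zero and covariance $(\|h\|^2I+hh^\top)/m$.*

### 4.2 Moving Average Error Feedback between Resets

For $s>0$ and $l\ge0$, define

$$
\tau=\frac{1-e^{-2s}}{2s},\qquad q(l)=1-\frac1s\int_0^s\!\!\int_0^t e^{-(l+1)(t-t')}\big(1+e^{-2t'}\big)\,dt'\,dt. \tag{3}
$$

**Lemma 4.2.** *Over one period,*

$$
\sum_{i<T}(\tilde h^i-g^i)=\sum_{i<T}(1-\beta)^{T-1-i}\omega^i. \tag{4}
$$

*The function $q$ is smooth and increasing, with $q(0)=\tau$ and $0<1-q(l)\le2/(l+1)$.*

**Remark 4.3.** *If $\beta T=s$ and $T\to\infty$, the mean square of the weights in (4) tends to $\tau$. So $\tau$ is the fraction of the compression variance that survives in a flat direction. Theorem 5.6 shows that $q(\eta\lambda/\beta)$ plays the same role at curvature $\lambda$.*

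## 5 Limiting Dynamics and Temperature

We write $H=\nabla^2f$ and parameterize the algorithm by

$$
s=\beta T,\qquad b=\beta/\eta.
$$

For fixed $s$ and $b$, letting $T\to\infty$ sends $\eta$ and $\beta$ to zero. As in [7], motion among minimizers takes order $\eta^{-2}$ steps.

**Definition 5.1** (Long-run probability). *For fixed $s$ and $E\subset\mathbb R^d$, let*

$$
\overline{\mathbb P}_s(E)=\limsup_{t\to\infty}\ \limsup_{b\to0}\ \limsup_{T\to\infty}\ \mathbb P\big(\theta^{\lfloor t/\eta^2\rfloor}\in E\big).
$$

**Assumption 5.2** (Manifold of minimizers). *The loss $f$ is smooth. On a connected smooth embedded submanifold $\Gamma$ we have $\nabla f=0$ and $H\succeq0$, and $\ker H$ is the tangent space. Gradient flow from $\theta^0$ converges to a point $\zeta_0\in\Gamma$.*

Under this assumption the gradient flow limit $\Phi(\theta)\in\Gamma$ is smooth near $\Gamma$. On $\Gamma$, its derivative is the tangent projector $P$ [23, 7].

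**Assumption 5.3** (Stochastic gradient). *We have $g^k=\nabla f(\theta^k)+S(\theta^k)\nu^k$ with $S$ smooth. The $\nu^k$ are i.i.d. and independent of the projections, with mean zero, identity covariance and all moments finite. Put $\Sigma=SS^\top$ and $\Omega=(\operatorname{tr}\Sigma\cdot I+\Sigma)/m$.*

**Assumption 5.4** (Label noise). *We have $f=\frac12\|F(\theta)-y\|^2$ for a smooth $F:\mathbb R^d\to\mathbb R^n$ with Jacobian $J$. On $\Gamma$, we have $F=y$, $G:=JJ^\top\succ0$ and $\Sigma=\sigma^2H$ with $\sigma>0$.*

The last identity holds when fresh noise of variance $\sigma^2$ is added to the labels at each step. On $\Gamma$, the matrices $H=J^\top J$ and $G$ have the same nonzero eigenvalues. Let $\mathrm{vol}$ be surface measure on $\Gamma$, and let $\Lambda=(\det G)^{-1/2}\mathrm{vol}$.

**Assumption 5.5** (Negligible boundary). *On $\Gamma$, the second derivatives of $F$ are bounded and $0<c\le\operatorname{tr}H\le C(1+\|\theta\|^2)$. There are $A\ge0$ and compactly supported Lipschitz functions $\chi_j:\Gamma\to[0,1]$ with $\chi_j\to1$ pointwise and*

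$$
\int_\Gamma(1+\|\theta\|^2)^{-A}\,\|\nabla_\Gamma\chi_j\|^2\,d\Lambda\to0.
$$

This holds automatically for compact $\Gamma$, and we verify it for the models of Section 6. The next two theorems are proved in Appendix C.

**Theorem 5.6** (Limiting diffusion). *Suppose Assumptions 5.2 and 5.3 hold, and fix $s,b>0$. Let $\zeta_t$ be the diffusion on $\Gamma$ started at $\zeta_0$ with generator*

$$
\mathcal L\psi=\tfrac12\operatorname{tr}\Big[\nabla^2(\psi\circ\Phi)\,\big(\Sigma+q(H/b)\,\Omega\big)\Big]. \tag{5}
$$

*If its lifetime is infinite, then for every $t>0$ the iterate $\theta^{\lfloor t/\eta^2\rfloor}$ converges in distribution to $\zeta_t$ as $T\to\infty$.*

**Remark 5.7.** *Uncompressed SGD has generator (5) with $\Omega=0$ [7]. The moving average and the reset together act by multiplying the compression covariance by $q(H/b)$.*

**Theorem 5.8** (Reset sets the temperature). *Suppose Assumptions 5.2–5.5 hold. Define on $\Gamma$*

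$$
\mathcal R=\log\det G+(m+1)\log\operatorname{tr}H,\qquad \mu=\frac{e^{-\mathcal R/(2\tau)}}{\operatorname{tr}H}\,\mathrm{vol}. \tag{6}
$$

*Then $\overline{\mathbb P}_s(E)\le\mu(E)/\mu(\Gamma)$ for every closed $E\subset\mathbb R^d$ with $\mu(E)<\infty$. The ratio is read as zero if $\mu(\Gamma)=\infty$.*

**Remark 5.9.** *For finite $\mu$, this is weak convergence to the normalized Gibbs measure. For infinite $\mu$, the iterates leave every closed set of finite mass. The energy $\mathcal R$ does not depend on $\beta$ or $T$, and its coefficient $1/(2\tau)$ is approximately $\beta T$ for long periods.*

## 6 Sharp Recovery Thresholds

We apply Theorem 5.8 with $F(\theta)=Xw(\theta)$, $y=Xw^*$ and label noise, for the two models in Table 1. In the matrix model, $(XW)_i=\operatorname{tr}(X_iW)$ with symmetric $X_i$.

Table 1: The two models, with $1\le r<p$.

| | Diagonal network | Matrix factorization |
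|---|---|---|
| Parameters $\theta$ | $(u,v)\in\mathbb R^{2p}$ | $U\in\mathbb R^{p\times\ell}$, $\ell\ge p+1$ |
| Predictor $w(\theta)$ | $u\odot v$ | $UU^\top$ |
| Predictor dimension $\bar p$ | $p$ | $p(p+1)/2$ |
| Ground truth $w^*$ | exactly $r$ nonzero entries | positive semi-definite, rank $r$ |
| Degrees of freedom $D$ | $r$ | $pr-r(r-1)/2$ |
| Redundant parameters $M$ | $2(p-r)$ | $(p-r)(\ell-r)$ |

**Theorem 6.1** (Exact sample threshold). *Fix either model and $w^*$, and let $D<n\le\bar p-3$. For almost every $X$, the following holds for all $m\ge1$, $\sigma>0$ and $s=\beta T>0$. Let $\theta^0$ be any point whose gradient flow converges to a wrong interpolator.*

*(a) If*

$$
n\ \ge\ D+\frac{\tau}{1+\tau}\,M, \tag{7}
$$

*then $\overline{\mathbb P}_s\big(\|w(\theta)-w^*\|\ge\epsilon\big)=0$ for every $\epsilon>0$.*

*(b) If (7) fails, then $\overline{\mathbb P}_s\big(\|w(\theta)-w^*\|\le\epsilon\big)\to0$ as $\epsilon\to0$.*

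*In particular, $n=D+1$ samples suffice whenever $2\beta T+1\ge M$.*

The proof is in Appendix D.

**Remark 6.2.** *As $\beta T\to0$, error feedback has no time to act, and the right side of (7) tends to $D+M/2\ge\bar p$. The reset period therefore moves the threshold across the whole range from the ambient dimension down to $D+1$. No incoherence or restricted isometry condition is needed. In the sparse model $r+1$ is optimal, because every support of size $r$ fits $r$ generic samples.*

**Remark 6.3.** *Without compression, the regularizer is $\operatorname{tr}H$ [7]. In the diagonal network its minimum over the factorizations of $w$ is $2\sum_i\|X_{:,i}\|^2|w_i|$. For even $r$, if every $r$-sparse vector minimizes this norm among its interpolators, then $n\ge\frac{r}{2\ln9}\ln\frac p{2r}$ (rescale the columns and apply [24, Theorem 10.11]). So for $n=r+1$ and large $p$, that regularizer fails on an open set of $r$-sparse vectors. By Theorem 6.1 and Fubini's theorem, for almost every $X$, SEPARATE with $\beta T\ge p$ recovers almost all of them.*

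## 7 Conclusion

The error reset determines how much compression noise survives along the manifold of minimizers, and this fraction acts as a temperature. For sparse and low-rank models it fixes the sample complexity exactly. Adam-type updates and quantitative bounds on the recovery time remain open.

## A Discussion

**Why $\beta$ Is Small.** With $g^k=0$, Lemma 4.1 gives, between resets,

$$
\mathbb E\|e^{k+1}\|^2=\big[(1-\beta)^2+\beta^2(d+1)/m\big]\,\mathbb E\|e^k\|^2.
$$

The stored error therefore contracts in mean square only if $\beta<2m/(m+d+1)$. Equation (27) of [1] asserts decay without this restriction, but it drops $\mathbb E\|h^k-\tilde h^k\|$, which unbiasedness does not make zero. We do not use that bound. The value $\beta=0.95$ reported in [1] lies outside our regime, and we do not claim to explain those experiments.

**Scope of the Guarantee.** The limits are taken in the order of Definition 5.1. We give no bound on the training time, and exact sparse recovery is NP-hard in general. The labels $y$ are exact, with noise injected afresh during training. Lower bounds for regression from noisy data therefore do not apply.

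## B Properties of the Compressor and the Reset

*Proof of Lemma 4.1.* Average $m$ independent copies of $\xi\xi^\top h$, using $\mathbb E\,\xi\xi^\top=I$ and $\mathbb E\langle h,\xi\rangle^2\xi\xi^\top=\|h\|^2I+2hh^\top$. $\square$

*Proof of Lemma 4.2.* For $i<T$, recursion (2) gives

$$
e^i=-\beta\sum_{j<i}(1-\beta)^{i-1-j}\omega^j. \tag{8}
$$

Summing $\tilde h^i-g^i=e^i+\omega^i$ gives (4). The inner integral in (3) is positive, decreasing in $l$, and at most $2/(l+1)$. At $l=0$ it equals $1-e^{-2t}$, whose average over $[0,s]$ is $1-\tau$. $\square$

## C Deferred Proofs in Section 5

### C.1 Useful Lemmas

Fix $s$, $b$ and a compact $\mathcal K\subset\Gamma$ with $\zeta_0$ in its interior. Put $t_0=\eta T=s/b$. Take a ball containing neighborhoods of $\mathcal K$ and of the gradient flow path from $\theta^0$. Outside this ball, modify $f$ and $S$ to have compact support. Section C.2 shows that this does not affect the limit.

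Let $\Theta_t$ be the gradient flow. In Sections C.1 and C.2, constants may depend on everything except $T$.

**Lemma C.1.** *Start a period at any $\theta$, and number its steps from $0$. For each $j\ge2$,*

$$
\max_{i<T}\|e^i\|_{L^j}+\Big\|\max_{i\le T}\|\theta^i-\Theta_{i\eta}(\theta)\|\Big\|_{L^j}\le C_j\sqrt\eta.
$$

*Proof.* The $\omega^i$ are martingale differences with $\|\omega^i\|_{L^j}\le C(1+\|e^i\|_{L^j})$. Burkholder's inequality applied to (8) gives

$$
\|e^i\|_{L^j}^2\le C\beta^2\sum_{i'<i}\big(1+\|e^{i'}\|_{L^j}^2\big).
$$

Since $\beta^2T=\mathcal O(\eta)$, Gronwall's inequality gives the first bound.

The iterates follow the Euler scheme for $\Theta$, perturbed by the partial sums of $\eta e^i$ and of the martingale differences $\eta(S\nu^i+\omega^i)$. The maxima of both partial sums are $\mathcal O(\sqrt\eta)$ in $L^j$, and the Euler error is $\mathcal O(\eta)$. Gronwall's inequality on $[0,t_0]$ gives the second bound. $\square$

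**Lemma C.2.** *Let $\Psi\in C_c^\infty(\mathbb R^d)$ equal $\psi\circ\Phi$ near $\mathcal K$. Start a period at $\theta$ with $\zeta=\Phi(\theta)\in\mathcal K$ and $\|\theta-\zeta\|\le\rho:=\eta^{2/5}$. Then, uniformly in such $\theta$,*

$$
\mathbb E\Psi(\theta^T)-\Psi(\theta)=\eta t_0\,\mathcal L\psi(\zeta)+\mathcal O(\eta^{6/5}).
$$

*Proof.* Evaluate $H$, $\Sigma$, $\Omega$ and $\nabla^2\Psi$ at $\zeta$, and put $x^i=\theta^i-\zeta$. By Lemma C.1, $x^i$ and $e^i$ are $\mathcal O(\rho)$ in every $L^j$. By Lemma 4.1 and (8),

$$
\mathbb Ee^i=0,\qquad \mathbb E\,\omega^i\omega^{i\top}=\Omega+\mathcal O(\rho),\qquad \mathbb E\,\tilde h^i\tilde h^{i\top}=\Sigma+\Omega+\mathcal O(\rho).
$$

The map $\Phi$ is constant along the flow, so $\langle\nabla\Psi,\nabla f\rangle$ vanishes near $\mathcal K$. It is also bounded, so its value at $\theta^i$ is $\mathcal O(\|x^i\|^3)$. Let $C_i=\mathbb E\,x^ie^{i\top}$. Expanding $\nabla\Psi$ at $\zeta$ gives

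$$
\mathbb E\langle\nabla\Psi(\theta^i),e^i\rangle=\operatorname{tr}[\nabla^2\Psi\,C_i]+\mathcal O(\rho^3).
$$

Expanding each step of (1) to second order and summing, we obtain

$$
\mathbb E\Psi(\theta^T)-\Psi(\theta)=\frac{\eta t_0}2\operatorname{tr}[\nabla^2\Psi(\Sigma+\Omega)]-\eta\sum_{i<T}\operatorname{tr}[\nabla^2\Psi\,C_i]+\mathcal O(\rho^3). \tag{9}
$$

To compute $C_i$, let $Y_i=\mathbb E\,e^ie^{i\top}$. The reset gives $C_0=Y_0=0$. Within the period,

$$
x^{i+1}=(I-\eta H)x^i-\eta e^i-\eta(S\nu^i+\omega^i)+\mathcal O(\eta\|x^i\|^2),\qquad e^{i+1}=(1-\beta)e^i-\beta\omega^i.
$$

Since $\omega^i$ has mean zero given $\nu^i$ and the past,

$$
\begin{aligned}
Y_{i+1}&=(1-\beta)^2Y_i+\beta^2\Omega+\mathcal O(\eta^2\rho),\\
C_{i+1}&=(1-\beta)\big[(I-\eta H)C_i-\eta Y_i\big]+\eta\beta\,\Omega+\mathcal O(\eta\rho^3).
\end{aligned}
$$

These are discretizations of linear differential equations in the time $t=\beta i\in[0,s]$. The first gives $Y_i=\frac\beta2(1-e^{-2t})\Omega+\mathcal O(\eta\rho)$. The second then gives $C_i=\eta K(t)\Omega+\mathcal O(\rho^3)$, where

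$$
K'=-(I+H/b)K+\tfrac12(1+e^{-2t})I,\qquad K(0)=0.
$$

By (3), $\frac2s\int_0^sK\,dt=I-q(H/b)$. Therefore

$$
\eta\sum_{i<T}C_i=\frac{\eta t_0}2\big(I-q(H/b)\big)\Omega+\mathcal O(\rho^3).
$$

Substitution in (9) completes the proof. $\square$

### C.2 Proof of Theorem 5.6

Near $\mathcal K$, put $x=\theta-\Phi(\theta)$. Expanding $\Phi(\Phi(\theta)+x)=\Phi(\theta)$ gives $Px=\mathcal O(\|x\|^2)$. Along the flow we thus have

$$
\tfrac d{dt}\|x\|^2=-2x^\top Hx+\mathcal O(\|x\|^3)\le-2c\|x\|^2.
$$

Call a period *good* if its iterates stay within $\eta^{9/20}$ of the flow from its starting point. Lemma C.1 with $j=40$ shows that a period is bad with probability $\mathcal O(\eta^2)$. Hence all of the first $\mathcal O(1/\eta)$ periods are good with probability tending to one. Over a good period near $\mathcal K$, the point $\Phi(\theta)$ moves by $\mathcal O(\eta^{9/20})$, and

$$
\|x_{\rm end}\|\le e^{-ct_0}\|x_{\rm start}\|+C\eta^{9/20}.
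$$

A bounded number of good periods brings the iterate near $\zeta_0$. After $\mathcal O(\log(1/\eta))$ more, we have $\|x\|\le\eta^{2/5}$ and $\Phi(\theta)=\zeta_0+o(1)$. This takes $o(\eta^{-2})$ steps. The bound on $\|x\|$ then persists at reset times until $\Phi(\theta)$ leaves $\mathcal K$ or a period is bad. Up to that time the modification of $f$ and $S$ is not seen.

Each period advances the time $k\eta^2$ by $\eta t_0$. Apply Lemma C.2 to the coordinate functions and their products. It shows that the conditional mean and covariance of the increments of $\Phi(\theta^{jT})$, per unit time, converge uniformly to the coefficients of $\mathcal L$. By Lemma C.1 the largest jump vanishes.

The drift of $\mathcal L$ is smooth. Its diffusion matrix $P(\Sigma+\tau\Omega)P$ is smooth and positive semi-definite, so it has a locally Lipschitz square root. The martingale problem is therefore well posed up to exit from $\mathcal K$. These are the hypotheses of the diffusion approximation theorem [25, Theorem 7.4.1], which gives weak convergence up to that exit.

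Since the lifetime of $\zeta$ is infinite, enlarging $\mathcal K$ makes the probability of exit before time $t+1$ arbitrarily small. Within good periods the iterates are $o(1)$ from $\Phi(\theta^{jT})$, and the theorem follows. $\square$

### C.3 Proof of Theorem 5.8

**Step 1: the generator.** Let $\Psi=\psi\circ\Phi$, so that $\nabla\Psi=\nabla_\Gamma\psi$ on $\Gamma$. This vector is tangent, so $\operatorname{tr}[P\nabla^2\Psi]=\Delta_\Gamma\psi$.

Let $\lambda_1,\dots,\lambda_n$ be the positive eigenvalues of $H$, with orthonormal eigenvectors $z_i$. Put $V_i=P\,\nabla^3f[z_i,z_i,\cdot]$ and $q_i=q(\lambda_i/b)$. For smooth $\phi$ we have $\nabla_\Gamma\sum_i\phi(\lambda_i)=\sum_i\phi'(\lambda_i)V_i$. Differentiating $\langle\nabla\Psi,\nabla f\rangle=0$ twice along $z_i$ gives

$$
2\lambda_i\nabla^2\Psi[z_i,z_i]=-\langle V_i,\nabla_\Gamma\psi\rangle.
$$

Substituting $\Sigma=\sigma^2H$ in (5), we find

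$$
\mathcal L\psi=a\Delta_\Gamma\psi-\frac{\sigma^2}4\sum_i\Big(1+\frac{q_i}m+\frac{q_i\operatorname{tr}H}{m\lambda_i}\Big)\langle V_i,\nabla_\Gamma\psi\rangle,\qquad a=\frac{\sigma^2\tau\operatorname{tr}H}{2m}.
$$

Define

$$
\phi_b(\lambda)=\log\lambda+\int_{\lambda/b}^\infty\frac{1-q(l)}l\,dl,\qquad \mathcal R_b=\sum_i\phi_b(\lambda_i)+(m+1)\log\operatorname{tr}H.
$$

Then $\phi_b'(\lambda)=q(\lambda/b)/\lambda$, and $\mathcal L\psi=\mathcal L^\circ\psi+\langle B,\nabla_\Gamma\psi\rangle$ with

$$
\mathcal L^\circ\psi=a\Big(\Delta_\Gamma\psi-\frac1{2\tau}\langle\nabla_\Gamma\mathcal R_b,\nabla_\Gamma\psi\rangle\Big),\qquad B=\frac{\sigma^2}{4m}\sum_i(1-q_i)V_i.
$$

Let $\mu_b$ be the measure (6) with $\mathcal R_b$ in place of $\mathcal R$. The operator $\mathcal L^\circ$ is symmetric for $\mu_b$, with Dirichlet form $\int a\|\nabla_\Gamma\psi\|^2d\mu_b$.

Lemma 4.2 gives $0\le\phi_b(\lambda)-\log\lambda\le2b/\lambda$. Hence $\mu_b\le\mu$, and $d\mu_b/d\mu\to1$ locally uniformly as $b\to0$. The derivative of $\phi_b(\lambda)-\tau\log\lambda$ is nonnegative, and it is bounded near $0$. This function is therefore bounded below, which gives

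$$
a\,\mu_b\le C_b\,\Lambda. \tag{10}
$$

**Step 2: infinite lifetime for $\mathcal L^\circ$.** It suffices to show that, for some $L>0$, every smooth solution of $\mathcal L^\circ v=Lv$ with $0\le v\le1$ is zero [26, Chapter 8]. For compactly supported Lipschitz $\chi$, integration by parts gives

$$
L\int v^2\chi^2\,d\mu_b=-\int a\langle\nabla_\Gamma v,\nabla_\Gamma(v\chi^2)\rangle\,d\mu_b\le\int a\,v^2\|\nabla_\Gamma\chi\|^2\,d\mu_b.
$$

Take $\chi=\chi_j\varrho$ with $\varrho=(1+\|\theta\|^2)^{-A/2}$. By Assumption 5.5, $a\|\nabla_\Gamma\varrho\|^2\le C_1\varrho^2$. With (10) we get

$$
(L-2C_1)\int v^2\chi_j^2\varrho^2\,d\mu_b\le2C_b\int\varrho^2\|\nabla_\Gamma\chi_j\|^2\,d\Lambda\to0.
$$

For $L>2C_1$, Fatou's lemma gives $v=0$.

**Step 3: removing $B$.** For a unit tangent vector $z$, differentiating $H=J^\top J$ along $\Gamma$ gives $\langle V_i,z\rangle=2\langle Jz_i,\partial^2F[z,z_i]\rangle$. Thus $\|V_i\|\le C\sqrt{\lambda_i}$. Also

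$$
(1-q_i)\sqrt{\lambda_i}\le\frac{2b\sqrt{\lambda_i}}{\lambda_i+b}\le\sqrt b.
$$

So $\|B\|^2/a\le Cb$ on all of $\Gamma$, with $C$ independent of $b$. By Girsanov's theorem, the $\mathcal L$-diffusion also has infinite lifetime. By Pinsker's inequality, the laws of the two diffusions on $[0,t]$ are within $C\sqrt{bt}$ in total variation.

**Step 4: long times.** Let $P_t^b$ be the semigroup of $\mathcal L^\circ$. Take any $t_j\to\infty$ and $b_j\to0$, and put $v_j=P_{t_j}^{b_j}\mathbf 1_E$. Symmetry and the spectral theorem give

$$
0\le v_j\le1,\qquad\int v_j\,d\mu_{b_j}\le\mu(E),\qquad\int a\|\nabla_\Gamma v_j\|^2\,d\mu_{b_j}\le\frac{\mu(E)}{t_j}.
$$

Since $0<q<1$, on compact sets $\mathcal L^\circ$ is uniformly elliptic with coefficients bounded independently of $b$. Bounded solutions of such parabolic equations satisfy uniform interior Hölder estimates [27]. So every subsequence of $(v_j)$ has a locally uniformly convergent subsequence.

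By the third inequality and connectedness, any such limit is a constant $c$. By the second, $c\,\mu(\mathcal K)\le\mu(E)$ for every compact $\mathcal K\subset\Gamma$. Hence

$$
\limsup_{t\to\infty,\ b\to0}P_t^b\mathbf 1_E(\zeta_0)\le\mu(E)/\mu(\Gamma).
$$

Since $E$ is closed, Theorem 5.6 and Step 3 bound the innermost limit in Definition 5.1 by $P_t^b\mathbf 1_E(\zeta_0)+C\sqrt{bt}$. Letting $b\to0$ and then $t\to\infty$ completes the proof. $\square$

## D Deferred Proof in Section 6

Put $\delta=\|w(\theta)-w^*\|$ and $\mathcal A=\{w:Xw=y\}$. Let

$$
\Gamma=\{\theta:w(\theta)\in\mathcal A,\ \delta>0\},\qquad E_\rho=\{\theta\in\Gamma:\rho/2\le\delta\le\rho\}.
$$

The set $\Gamma$ is nonempty by hypothesis. By Lemma 3.1, for almost every $X$ it is an analytic manifold on which $G\succ0$.

For almost every $X$ we also have $y\ne0$ and $\operatorname{tr}G\asymp\|\theta\|^2$. Indeed, $\operatorname{tr}G$ equals $\sum_i\|X_{:,i}\|^2(u_i^2+v_i^2)$ in the first model and $4\sum_i\|X_iU\|_F^2$ in the second. Since $y\neq0$, on $\Gamma$ we have $\|\theta\|^2\ge\|w\|\ge c(1+\delta)$.

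Set $N_0=M/2-(n-D)$. Set $\kappa=0$ for the diagonal network and $\kappa=(\ell-p-1)/2$ for matrix factorization. In both cases

$$
N_0=\bar p-n+\kappa(p-r)\ge3.
$$

**Lemma D.1.** *For almost every $X$, the manifold $\Gamma$ is connected and the following hold.*

*(i) For $0<\varepsilon<1\le A$ and all $\rho>0$,*

$$
\int_{E_\rho}\|\theta\|^{-2A}\,d\Lambda\le C\rho^{N_0-\varepsilon}(1+\rho)^{\kappa r-A+\varepsilon}.
$$

*(ii) On $\Gamma$ we have $\det G\ge c\,\delta^{n-D}(1+\delta)^D$.*

*(iii) For small $\rho$, the set $\{\delta\le\rho\}$ has a subset of $\Lambda$-measure at least $c\rho^{N_0}$ on which $\|\theta\|\le C$ and $\det G\le C\rho^{n-D}$.*

By the coarea formula, $\Lambda$ is the measure that $d\theta$ induces on the fiber $F=y$. We may therefore compute it by changing coordinates in $d\theta$.

### D.1 Proof of Lemma D.1 for Diagonal Networks

We may assume that any $n$ columns of $X$ are independent. Then each coordinate $w_i$ is nonconstant on $\mathcal A$. Here $G=X\operatorname{diag}(u_i^2+v_i^2)X^\top$. Since $G\succ0$ at the factorization with $|u_i|=|v_i|$, every $w\in\mathcal A\setminus\{w^*\}$ has at least $n$ nonzero entries.

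*Connectedness.* For each sign vector $\varsigma$, set $u_i=\varsigma_i\sqrt{|w_i|}$ and $v_i=\varsigma_i\operatorname{sign}(w_i)\sqrt{|w_i|}$. This is a continuous section over the connected set $\mathcal A\setminus\{w^*\}$. Every point of $\Gamma$ can be joined to one of these sections with $w$ held fixed. Two sections that differ only in $\varsigma_i$ meet above any $w\in\mathcal A\setminus\{w^*\}$ with $w_i=0$, and such a $w$ exists. So $\Gamma$ is connected.

The sets $\{u_i=0\}$ are then proper analytic subsets of $\Gamma$, hence null. In the coordinates $(u,w)$,

$$
d\Lambda=c\,dw\prod_i\frac{du_i}{|u_i|},\qquad w\in\mathcal A. \tag{11}
$$

*(i)* On $E_\rho$ we have $\|\theta\|^{-2A}\le C(1+\rho)^{-A+\varepsilon}\prod_i(u_i^2+v_i^2)^{-\varepsilon/p}$. Rescaling $u_i$ gives

$$
\int_{\mathbb R}\big(u_i^2+w_i^2/u_i^2\big)^{-\varepsilon/p}\frac{du_i}{|u_i|}=C|w_i|^{-\varepsilon/p}.
$$

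Moreover $\prod_i|w_i|^{-\varepsilon/p}\le\frac1p\sum_i|w_i|^{-\varepsilon}$. The integral of each $|w_i|^{-\varepsilon}$ over a ball of radius $\rho$ in $\mathcal A$ is at most $C\rho^{p-n-\varepsilon}$.

*(ii)* The Cauchy–Binet formula gives

$$
\det G=\sum_{|I|=n}(\det X_{:,I})^2\prod_{i\in I}(u_i^2+v_i^2)\ \ge\ c\max_{|I|=n}\prod_{i\in I}|w_i|. \tag{12}
$$

Every nonzero vector in $\ker X$ has at least $n+1$ nonzero entries. By compactness, $w-w^*$ has $n+1$ entries of size at least $c\delta$. For small $\delta$, take $I$ to be the support of $w^*$ together with $n-r$ of these entries outside it. For large $\delta$, take any $n$ of these entries. For intermediate $\delta$, the maximum in (12) is positive and continuous on a compact set.

*(iii)* Let $w\in\mathcal A$ range over $0<\delta\le\rho$. Take $u_i\in[1,2]$ on the support of $w^*$ and $u_i\in[\sqrt\rho,2\sqrt\rho]$ off it. By (11) this set has measure $c\rho^{p-n}$. Off the support, $u_i^2+v_i^2\le5\rho$. Each $I$ in (12) contains at least $n-r$ such indices, so $\det G\le C\rho^{n-r}$. $\square$

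### D.2 Proof of Lemma D.1 for Matrix Factorization

Write $W=UU^\top$ and $W^*=w^*$. For $\mathbf c\in\mathbb R^n$ and $Z=\sum_i\mathbf c_iX_i$, we have $\mathbf c^\top G\mathbf c=4\operatorname{tr}(ZWZ)$. Thus $G=G(W)$ is linear in $W$.

Split matrices into blocks according to the range and the kernel of $W^*$. Let $\mathcal T$ be the space of symmetric matrices with zero $(2,2)$ block. It has dimension $D$, and it is the range of $\partial w$ at any factorization of $W^*$. So $G(W^*)$ has rank $D$ for almost every $X$.

*Connectedness.* The map $F$ is a submersion at a point of $\Gamma$. Hence for small $t>0$ there is $W'\succeq0$ with $XW'=y-tXI$, and $W'+tI\in\mathcal A$ is positive definite. The set $\{W\in\mathcal A:W\succeq0\}$ is therefore convex of dimension $\bar p-n\ge3$, and it remains connected after $W^*$ is removed. The manifold $\Gamma$ is the image of this punctured set times $SO(\ell)$ under $(W,O)\mapsto[W^{1/2},0]\,O$, so it is connected.

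The rank-deficient $U$ then form a proper analytic subset of $\Gamma$, hence a null set. By the Wishart change of variables [28, Theorem 2.1.14], the image of $\Lambda$ under $U\mapsto W$ is

$$
c\,(\det W)^\kappa\,dW\quad\text{on }\{W\in\mathcal A:W\succ0\}. \tag{13}
$$

*(i)* Weyl's inequality gives $\det W\le C\delta^{p-r}(1+\delta)^r$. Combine this with (13) and $\|\theta\|^2\ge c(1+\delta)$.

*(ii)* We claim that $\lambda_{\min}(G)\ge c\delta$ on $\Gamma$. Otherwise there are $W_j$ and unit vectors $\mathbf c_j\to\mathbf c$ with $\mathbf c_j^\top G(W_j)\mathbf c_j/\delta_j\to0$. Since $G\succ0$ on $\Gamma$, compactness lets us assume that $\delta_j\to0$ or $\delta_j\to\infty$. We may also assume that $(W_j-W^*)/\delta_j\to\Xi$. Then $\Xi\neq0$ and $X\Xi=0$.

If $\delta_j\to\infty$, then $\Xi\succeq0$ and $G(\Xi)$ is singular. This contradicts Lemma 3.1 for $z(U)=UU^\top$.

If $\delta_j\to0$, let $Z=\sum_i\mathbf c_iX_i$ correspond to the limit vector. Then $\operatorname{tr}(ZW^*Z)=0$, so $Z$ vanishes outside its $(2,2)$ block. The Schur complements $Q_j$ of the $(1,1)$ blocks of $W_j$ satisfy

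$$
W_j\succeq\operatorname{diag}(0,Q_j)\succeq0,\qquad Q_j/\delta_j\to\Xi_{22}.
$$

Hence $\Xi_{22}=Y_0Y_0^\top$ for a square matrix $Y_0$ with $Z_{22}Y_0=0$. Consider the map

$$
z(R,Y)=R+\operatorname{diag}(0,YY^\top),\qquad R\in\mathcal T.
$$

It takes the value $\Xi$ at a point with $Y=Y_0$, and $Z$ is orthogonal to the range of $\partial z$ there. So $\mathbf c^\top X\partial z=0$, which again contradicts Lemma 3.1. This proves the claim.

For small $\delta$, the top $D$ eigenvalues of $G$ are also bounded below, because $G(W^*)$ has rank $D$. Together with the claim, this gives (ii).

*(iii)* Take $W=(1-t)W^*+tW_0$, where $t=c\rho$ and $W_0$ ranges over a fixed closed ball of positive definite matrices in $\mathcal A$. These $W$ have volume $ct^{\bar p-n}$ and satisfy $\det W\ge ct^{p-r}$. By (13) their measure is at least $c\rho^{N_0}$. Finally, $G(W)=G(W^*)+\mathcal O(\rho)$ gives $\det G\le C\rho^{n-D}$. $\square$

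### D.3 Proof of Theorem 6.1

Assumptions 5.2–5.4 hold by the above. The growth conditions in Assumption 5.5 hold because $F$ is quadratic and $\operatorname{tr}G\asymp\|\theta\|^2\ge c$.

For the cutoffs, let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi_j=\chi(\|\theta\|/j)\,(1-\chi(j\delta))$. These functions have compact support in $\Gamma$, tend to $1$, and satisfy

$$
\|\nabla_\Gamma\chi_j\|^2\le Cj^{-2}+Cj^2\|\theta\|^2\,\mathbf 1\{\delta\le2/j\}.
$$

Sum Lemma D.1(i) over dyadic $\rho$, with $\varepsilon=1/2$ and $A$ large. The integral in Assumption 5.5 is then $\mathcal O(j^{-2}+j^{5/2-N_0})$, which tends to zero. So Theorem 5.8 applies.

Put $\gamma=\frac{1-\tau}{2\tau}>0$ and $\alpha=1+\frac{m+1}{2\tau}$, so that

$$
\mu=(\operatorname{tr}G)^{-\alpha}(\det G)^{-\gamma}\Lambda.
$$

Let

$$
N=N_0-\gamma(n-D)=\frac M2-\frac{1+\tau}{2\tau}(n-D).
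$$

Condition (7) says exactly that $N\le0$. Parts (i) and (ii) of Lemma D.1 give

$$
\mu(E_\rho)\le C\rho^{N-\varepsilon}(1+\rho)^{\kappa r-\gamma D-\alpha+\varepsilon}. \tag{14}
$$

**Case $N>0$.** Take $\varepsilon<\min(N,1)$ and sum (14) over dyadic $\rho\le\epsilon$. This gives $\mu(\delta\le\epsilon)\to0$ as $\epsilon\to0$. Since $\mu(\Gamma)>0$, Theorem 5.8 proves (b).

**Case $N\le0$.** By Lemma D.1(iii), $\mu(\delta\le\rho)\ge c\rho^N\ge c$ for all small $\rho$. These subsets of $\Gamma$ decrease to the empty set, so $\mu(\Gamma)=\infty$.

Next we show that $\kappa r\le\gamma D$. This is trivial for diagonal networks. For matrices, $N\le0$ gives

$$
\kappa(p-r)\le N_0\le\gamma(n-D)\le\gamma\,\frac{(p-r)(p-r+1)}2,
$$

and $D\ge r(p-r+1)$ gives the claim. Thus (14) is $\mathcal O(\rho^{-\alpha})$ for large $\rho$. Summing over dyadic shells gives $\mu(\delta\ge\epsilon)<\infty$ for every $\epsilon>0$, and Theorem 5.8 proves (a).

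Finally, $\tau\le1/(2\beta T)$ gives $\tau/(1+\tau)\le1/(2\beta T+1)$. So (7) holds with $n=D+1$ whenever $2\beta T+1\ge M$. $\square$
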